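# A short proof of strong convergence for an inertial proximal-type equilibrium method, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yotkaew, Wairojjana and Pakkaranang stated that their inertial subgradient extragradient method converges strongly to the least-norm solution of a pseudomonotone equilibrium problem in a real Hilbert space. As printed, the statement is false, even on the real line. We prove its full conclusion, for solvable problems, after adding two hypotheses to theirs: the Lipschitz-type inequality holds on the whole space, and the anchoring parameters $\psi_n$ and stepsizes $\rho_n$ satisfy $\psi_n/\rho_n^2\to0$. Examples show that neither hypothesis can be deleted, and any positive floor on the stepsizes enforces the second. The proof uses one estimate for a single iteration and one contradiction with the minimality of the norm. It needs no case distinction, no prior bound on the iterates and no convexity of the solution set.

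**Keywords:** equilibrium problem; least-norm solution; subgradient extragradient method; strong convergence; counterexample

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Throughout, $\mathcal E$ is a real Hilbert space, $\mathcal D\subset\mathcal E$ is nonempty, closed and convex, and $f:\mathcal E\times\mathcal E\to\mathbb R$ satisfies $f(x,x)=0$ for $x\in\mathcal D$. The *equilibrium problem* asks for a point of
$$S=\{x\in\mathcal D: f(x,y)\ge0\ \text{ for all } y\in\mathcal D\}.\tag{EP}$$
We always assume $S\neq\emptyset$. The conditions imposed in [15] are the following.

**(C1)** If $x,y\in\mathcal D$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

**(C2)** There are $k_1,k_2>0$ such that, for all $x,y,z\in\mathcal D$,
$$f(x,z)\le f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2.\tag{1.1}$$

**(C3)** If $x_n\in\mathcal D$ and $x_n\rightharpoonup x$, then $\limsup_n f(x_n,y)\le f(x,y)$ for all $y\in\mathcal D$.

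**(C4)** For every $x\in\mathcal E$, the function $f(x,\cdot)$ is convex and has a subgradient at every point of $\mathcal E$.

Problem (EP) contains variational inequalities, fixed point problems and Nash games [2]. Korpelevich's extragradient method [8] was adapted to it in [11]. Hieu [7] combined that method with the half-space step of [4] and the anchoring of Halpern [6] to obtain strong convergence. Yotkaew, Wairojjana and Pakkaranang [15] proposed a method of this kind with inertia and a non-monotone stepsize, recalled below as Algorithm 1. Their Theorem 3.2 asserts that under (C1)–(C4) the iterates converge strongly to $P_S(0)$, the point of least norm in $S$.

The argument in [15] follows a common pattern. It bounds the iterates, invokes the convexity of $S$ to characterize $P_S(0)$, and treats two cases with Maingé's lemma [9], proving asymptotic regularity in each. The two cases can be moved into a scalar lemma, as Saejung and Yotkaew did [10]; see [1, Lemma 3.1] for a recent alternative. The shortest approach we know, and the closest to ours, comes from work on split fixed point problems [12, 14]. It keeps the residual, divided by the anchoring parameter, inside the elementary recursion of [13]. A similar quotient appears in [5]. The versions of this approach known to us still bound the iterates first and finish with the variational characterization of the projection.

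This leads to the following question.

*Under what hypotheses does the theorem of [15] hold, and can it be proved without these auxiliary steps?*

The theorem cannot be proved as printed, because it has counterexamples. We add two conditions, the second concerning the sequences in Algorithm 1.

**(C2⁺)** Inequality (1.1) holds for all $x,y,z\in\mathcal E$.

**(R)** $\psi_n/\rho_n^2\to0$.

Condition (C2⁺) is relevant because the algorithm evaluates $f$ outside $\mathcal D$. Condition (R) is weaker than $\inf_n\rho_n>0$, which is used tacitly in [15] to pass from (3.25) to (3.26) there. For resolvent methods, conditions on the analogous ratio are studied in [16].

Our contributions are these.

(•) Under (C1), (C2⁺), (C3), (C4) and (R), we give a short, self-contained proof that every infinite run of Algorithm 1 converges strongly to $P_S(0)$. The simplification comes from retaining a negative squared norm in the recursion. This one term supplies both the weak compactness and the final contradiction.

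(•) We show that the conclusion can fail if (R) is deleted, or if (C2⁺) is replaced by (C2).

(•) We modify the algorithm slightly so that the same proof works under (C1)–(C4) alone.

Section 2 collects three elementary facts, and Section 3 contains the algorithm and the proof. Section 4 treats variational inequalities and fixed points. The counterexamples are in Section 5.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. The normal cone of $\mathcal D$ at $v$ is $N_{\mathcal D}(v)=\{z:\langle z,y-v\rangle\le0\text{ for all }y\in\mathcal D\}$.

**Lemma 2.1.** *Let $u,e,p\in\mathcal E$, $\psi\in[0,1]$ and $\chi=(1-\psi)u+\psi e$. Then*
$$\|\chi-p\|^2\le(1-\psi)\|u-p\|^2+\psi\big(\|p-e\|^2-\|\chi-e\|^2\big).$$

*Proof.* Expanding the squares around $\chi$, the cross terms cancel:
$$(1-\psi)\|u-p\|^2+\psi\|e-p\|^2=\|\chi-p\|^2+\psi\|e-\chi\|^2+(1-\psi)\|u-\chi\|^2.$$
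Drop the last term. □

**Lemma 2.2.** *Let $g:\mathcal E\to\mathbb R$ be convex, and let $z$ minimize $g+\frac12\|\cdot-x\|^2$ over a convex set $C$. Then $g(y)-g(z)\ge\langle x-z,y-z\rangle$ for all $y\in C$.*

*Proof.* Compare $z$ with $z+t(y-z)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.3** (see [13]). *Let $a_n\ge0$, $b_n\in(0,1)$, $\sum b_n=\infty$ and $\limsup c_n\le0$. If $a_{n+1}\le(1-b_n)a_n+b_nc_n$ for all large $n$, then $a_n\to0$.*

*Proof.* Given $\eta>0$, we have $a_{n+1}-\eta\le(1-b_n)(a_n-\eta)$ from some index $N$ on. Since $\prod_{n\ge N}(1-b_n)=0$, it follows that $\limsup a_n\le\eta$. □

## 3. The algorithm and its convergence analysis

**Algorithm 1** ([15]).

**Step 0.** Fix $u_0,u_1\in\mathcal D$, $\phi>0$, $\mu\in(0,1)$, $\rho_1>0$ and $0<\sigma<\min\{1,\frac1{2k_1},\frac1{2k_2}\}$. Fix $\psi_n\in(0,1)$ and $\epsilon_n>0$ with $\psi_n\to0$, $\sum\psi_n=\infty$ and $\epsilon_n/\psi_n\to0$.

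**Step 1.** Take $\phi_n\in[0,\phi/2]$ with $\phi_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put
$$\chi_n=(1-\psi_n)\big(u_n+\phi_n(u_n-u_{n-1})\big).$$

**Step 2.** Put $v_n=\arg\min_{y\in\mathcal D}\{\rho_nf(\chi_n,y)+\frac12\|\chi_n-y\|^2\}$. Stop if $v_n=\chi_n$.

**Step 3.** Take $\omega_n\in\partial_2f(\chi_n,v_n)$ with $\chi_n-\rho_n\omega_n-v_n\in N_{\mathcal D}(v_n)$, and put
$$\mathcal E_n=\{z:\langle\chi_n-\rho_n\omega_n-v_n,z-v_n\rangle\le0\},\qquad u_{n+1}=\arg\min_{y\in\mathcal E_n}\{\rho_nf(v_n,y)+\tfrac12\|\chi_n-y\|^2\}.$$

**Step 4.** Form the quotient
$$Q_n=\frac{\mu f(v_n,u_{n+1})}{1+f(\chi_n,u_{n+1})-f(\chi_n,v_n)-k_1\|\chi_n-v_n\|^2-k_2\|u_{n+1}-v_n\|^2}.$$
Put $\rho_{n+1}=\min\{\sigma,Q_n\}$ if $Q_n$ is defined and positive, and $\rho_{n+1}=\sigma$ otherwise. Return to Step 1 with $n+1$.

By (C4), the minimizers exist and are unique, and the subdifferential sum rule provides $\omega_n$. If the algorithm stops, then $\chi_n\in S$ by Lemma 2.2. As in [15], convergence statements concern infinite runs. The proofs in this section also apply if the stopping test is omitted.

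Put
$$\delta=1-2\sigma\max\{k_1,k_2\}\in(0,1),\qquad r_n=\big(\|\chi_n-v_n\|^2+\|v_n-u_{n+1}\|^2\big)^{1/2}.$$
The next lemma is the standard extragradient estimate (compare [7, 11]), written for an arbitrary point of $\mathcal D$ so that it can be used twice.

**Lemma 3.1.** *Assume (C2⁺) and (C4). For all $n\ge2$ and $y\in\mathcal D$,*
$$\|u_{n+1}-y\|^2\le\|\chi_n-y\|^2-\delta r_n^2+2\rho_nf(v_n,y).\tag{3.1}$$

*Proof.* The choice of $\omega_n$ gives $\mathcal D\subset\mathcal E_n$. Hence, by Lemma 2.2,
$$\rho_n\big[f(v_n,y)-f(v_n,u_{n+1})\big]\ge\langle\chi_n-u_{n+1},y-u_{n+1}\rangle.$$
Since $\omega_n$ is a subgradient and $u_{n+1}\in\mathcal E_n$,
$$\rho_n\big[f(\chi_n,u_{n+1})-f(\chi_n,v_n)\big]\ge\rho_n\langle\omega_n,u_{n+1}-v_n\rangle\ge\langle\chi_n-v_n,u_{n+1}-v_n\rangle.$$
Add the two inequalities and multiply by $2$. The right side becomes $\|u_{n+1}-y\|^2-\|\chi_n-y\|^2+r_n^2$. By (C2⁺) and $\rho_n\le\sigma$, the left side is at most $2\rho_nf(v_n,y)+(1-\delta)r_n^2$. □

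**Theorem 3.2.** *Assume $S\ne\emptyset$, (C1), (C2⁺), (C3) and (C4). For every infinite run of Algorithm 1 that satisfies (R), the sequence $\{u_n\}$ converges strongly to $P_S(0)$.*

*Proof.* By (C3), $S$ is weakly sequentially closed, so it contains a point $p$ of least norm. Treating the inertial term as an error of order $o(\psi_n)$, a familiar device (compare [3]), write
$$\chi_n=(1-\psi_n)u_n+\psi_ne_n,\qquad\|e_n\|\le\epsilon_n/\psi_n\to0,\tag{3.2}$$
where $e_n=(1-\psi_n)\phi_n(u_n-u_{n-1})/\psi_n$. By (C1), $f(v_n,p)\le0$. So (3.1) with $y=p$ and Lemma 2.1 give, for $n\ge2$,
$$\|u_{n+1}-p\|^2\le(1-\psi_n)\|u_n-p\|^2+\psi_nc_n,\qquad c_n=\|p-e_n\|^2-\|\chi_n-e_n\|^2-\frac{\delta r_n^2}{\psi_n}.$$
By Lemma 2.3, it suffices to show that $\limsup c_n\le0$.

Suppose instead that $c_n\ge\eta>0$ along a subsequence, and consider only its indices. Then
$$\|\chi_n-e_n\|^2+\frac{\delta r_n^2}{\psi_n}\le\|p-e_n\|^2-\eta.\tag{3.3}$$
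Thus $\chi_n$ is bounded and $r_n=O(\sqrt{\psi_n})$. In particular $r_n\to0$, and $r_n/\rho_n\to0$ by (R). Pass to a further subsequence with $\chi_n\rightharpoonup q$. Then $v_n\rightharpoonup q$, so $q\in\mathcal D$. By (3.3) and the weak lower semicontinuity of the norm, $\|q\|^2\le\|p\|^2-\eta$.

On the other hand, $\|u_{n+1}-\chi_n\|\le2r_n$, so for every $y\in\mathcal D$ inequality (3.1) gives
$$f(v_n,y)\ge\frac{\|u_{n+1}-y\|^2-\|\chi_n-y\|^2}{2\rho_n}\ge\frac{\langle u_{n+1}-\chi_n,\chi_n-y\rangle}{\rho_n}\ge-\frac{2r_n}{\rho_n}\|\chi_n-y\|\longrightarrow0.$$
By (C3), $q\in S$. This contradicts the minimality of $\|p\|$.

Hence $u_n\to p$. Since $p$ was any point of least norm in $S$, that point is unique, and $p=P_S(0)$. □

Comparing the norm of a weak limit with $\|p\|$ is a classical step in Tikhonov regularization. Here it replaces the characterization of the projection, while (3.3) gives boundedness on the only subsequence where it is needed.

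Both added hypotheses can be exchanged for small changes in the algorithm.

**Corollary 3.3.** *Assume $S\neq\emptyset$ and (C1)–(C4). Fix $\tau\in(0,\sigma]$, and replace the value $\rho_{n+1}$ from Step 4 by $\max\{\tau,\rho_{n+1}\}$. Every infinite run converges strongly to $P_S(0)$ in each of the following situations:*

(i) *(C2⁺) holds;*

(ii) *Steps 2–4 use $w_n=P_{\mathcal D}(\chi_n)$ in place of $\chi_n$, and $\mathcal D$ in place of $\mathcal E_n$.*

*Proof.* The proof of Theorem 3.2 uses Steps 2–4 only through $v_n\in\mathcal D$, condition (R), and (3.1) with some $\delta>0$. The floor $\tau$ gives (R) and preserves $\rho_n\le\sigma$ for $n\ge2$. This proves (i).

In (ii), the points $w_n,v_n,u_{n+1}$ lie in $\mathcal D$. So (C2) suffices for the proof of Lemma 3.1, which yields
$$\|u_{n+1}-y\|^2\le\|w_n-y\|^2-\delta\big(\|w_n-v_n\|^2+\|v_n-u_{n+1}\|^2\big)+2\rho_nf(v_n,y).$$
Moreover, $\|w_n-y\|^2\le\|\chi_n-y\|^2-\|\chi_n-w_n\|^2$ and $\|\chi_n-v_n\|^2\le2\|\chi_n-w_n\|^2+2\|w_n-v_n\|^2$. Together these give (3.1), for the original $\chi_n$ and $r_n$, with $\delta/2$ in place of $\delta$. □

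## 4. Applications

For $\mathcal A:\mathcal E\to\mathcal E$, put $f(x,y)=\langle\mathcal Ax,y-x\rangle$. Then $S$ is the solution set of the variational inequality for $\mathcal A$ on $\mathcal D$, and Steps 2 and 3 read
$$v_n=P_{\mathcal D}(\chi_n-\rho_n\mathcal A\chi_n),\qquad\omega_n=\mathcal A\chi_n,\qquad u_{n+1}=P_{\mathcal E_n}(\chi_n-\rho_n\mathcal Av_n).\tag{4.1}$$

**Corollary 4.1.** *Let $\mathcal A$ be $L$-Lipschitz and sequentially weakly continuous on $\mathcal E$, and pseudomonotone on $\mathcal D$ (that is, (C1) holds). Assume $S\neq\emptyset$ and take $k_1=k_2=L/2$. Then every infinite run of Algorithm 1 that satisfies (R) converges strongly to $P_S(0)$.*

*Proof.* Condition (C4) is clear, and (C2⁺) follows from $f(x,z)-f(x,y)-f(y,z)=\langle\mathcal Ax-\mathcal Ay,z-y\rangle$. The proof of Theorem 3.2 uses (C3) only through the following implication, which we check directly: if $x_k\in\mathcal D$, $x_k\rightharpoonup q$ and $\liminf f(x_k,y)\ge0$ for all $y\in\mathcal D$, then $q\in S$.

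Passing to a subsequence, assume that the bounded sequence $f(x_k,q)$ tends to some $\ell\ge0$. Then $f(x_k,y)\to\langle\mathcal Aq,y-q\rangle+\ell$ for all $y$. If $\ell=0$, we are done. If $\ell>0$, fix $y\in\mathcal D$ and put $y_t=q+t(y-q)$. For small $t>0$ we have $\lim_kf(x_k,y_t)>0$, so $\langle\mathcal Ay_t,x_k-y_t\rangle\le0$ for large $k$ by (C1). Letting $k\to\infty$ gives $\langle\mathcal Ay_t,y-q\rangle\ge0$. Now let $t\downarrow0$. □

**Corollary 4.2.** *Let $\mathcal B:\mathcal E\to\mathcal E$ be sequentially weakly continuous, map $\mathcal D$ into itself and have a fixed point in $\mathcal D$. Put $\mathcal A=I-\mathcal B$, and suppose that for some $\kappa\in[0,1)$,*
$$\|\mathcal Bx-\mathcal By\|^2\le\|x-y\|^2+\kappa\|\mathcal Ax-\mathcal Ay\|^2\qquad(x,y\in\mathcal E).$$
*Take $k_1=k_2=1/(1-\kappa)$. Then every infinite run of Algorithm 1 that satisfies (R) converges strongly to the least-norm fixed point of $\mathcal B$ in $\mathcal D$.*

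*Proof.* Expanding the hypothesis gives $\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge\frac{1-\kappa}2\|\mathcal Ax-\mathcal Ay\|^2$. So $\mathcal A$ is monotone and $\frac2{1-\kappa}$-Lipschitz. Fixed points in $\mathcal D$ belong to $S$. Conversely, if $x\in S$, the choice $y=\mathcal Bx$ in (EP) gives $\mathcal Bx=x$. Apply Corollary 4.1. □

## 5. Illustrations: two counterexamples

Both examples satisfy (C1)–(C4) and have $S=\{1\}$. Each therefore refutes Theorem 3.2 of [15] as printed.

**Example 5.1 ((R) cannot be deleted).** Let $\mathcal E=\mathcal D=\mathbb R$ and $f(x,y)=(x-1)(y-x)$. The operator $\mathcal Ax=x-1$ is strongly monotone and $1$-Lipschitz, so (C1), (C2⁺), (C3) and (C4) hold with $k_1=k_2=\frac12$. We show that *no infinite run of Algorithm 1 converges to the solution*, whatever the remaining parameters.

Put $t_n=\chi_n-1$. By (4.1), $\mathcal E_n=\mathbb R$ and
$$v_n=\chi_n-\rho_nt_n,\qquad u_{n+1}=\chi_n-\rho_n(1-\rho_n)t_n.\tag{5.1}$$
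In an infinite run $t_n\ne0$. Whenever $\rho_n<1$, and so for all $n\ge2$,
$$Q_n=\frac{\mu\rho_n^2(1-\rho_n)t_n^2}{1+\frac12\rho_n^2(1-\rho_n^2)t_n^2}>0,\qquad\text{hence}\qquad\rho_{n+1}\le\rho_n^2t_n^2.\tag{5.2}$$
Suppose $u_n\to1$. Then $t_n\to0$ by (3.2), so $\sum\rho_n<\infty$ by (5.2). For large $n$, (3.2) and (5.1) give
$$u_{n+1}-u_n=\psi_n(e_n-u_n)-\rho_n(1-\rho_n)t_n\le-\tfrac12\psi_n+\rho_n.$$
Summing yields $u_n\to-\infty$, a contradiction.

Infinite runs do occur. Take $u_0=u_1=0$, $\rho_1=\frac18$, $\psi_n=\frac1{n+1}$ and $\epsilon_n=\psi_n^2$, so that $|e_n|<1$. If $|u_n|<1$, then $|\chi_n|<1$, the algorithm does not stop, and $u_{n+1}\in(\chi_n,1)$ by (5.1). By induction the run is infinite and $|t_n|<2$. A second induction, using (5.2), gives $\rho_{n+1}\le4\rho_n^2\le\rho_n/2$. Finally,
$$|u_{n+1}|\le(1-\psi_n)|u_n|+\psi_n\big(|e_n|+2\rho_n/\psi_n\big).$$
By Lemma 2.3 this run converges to $0$, which is not a solution.

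**Example 5.2 ((C2⁺) cannot be replaced by (C2)).** Let $\mathcal E=\mathbb R$, $\mathcal D=[1,\infty)$ and $f(x,y)=(\mathcal Ax)(y-x)$, where
$$\mathcal Ax=1\quad(x\ge1),\qquad\mathcal Ax=2(x-1)\quad(x<1).$$
On $\mathcal D\times\mathcal D$ we have $f(x,y)=y-x$, and every $f(x,\cdot)$ is affine. So (C1)–(C4) hold with $k_1=k_2=\frac12$. Take $u_0=u_1=1$, $\phi_n=0$ and $\rho_1=\sigma=\frac12$.

Suppose that $s=1-\chi_n>0$ and $\rho_n=\frac12$, as is true for $n=1$. Then $\chi_n-\rho_n\mathcal A\chi_n=1$, so (4.1) gives $v_n=1\ne\chi_n$, $\mathcal E_n=\mathbb R$ and $u_{n+1}=\chi_n-\frac12$. Consequently
$$Q_n=\frac{-\mu(s+\frac12)}{s^2+\frac s2+\frac78}<0.$$
Thus $\rho_{n+1}=\frac12$ and $\chi_{n+1}=(1-\psi_{n+1})u_{n+1}<1$. By induction the run is infinite and has constant stepsize, so (R) holds. Nevertheless $u_n<\frac12$ for all $n\ge2$.

## 6. Conclusions

The convergence theorem of [15] fails as printed for two independent reasons: the stepsizes can collapse, and (C2) gives no control of $f$ outside $\mathcal D$. With (C2⁺) and (R) added, its conclusion follows from the single estimate (3.1) and the minimality of $\|P_S(0)\|$. Under the original conditions, the same proof covers the modified method of Corollary 3.3(ii).
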